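# Every Problem in APX Is Ratio-Equivalent to a Problem in MAX SNP

Claude

*Autonomous unpublished manuscript*

**Abstract.** MAX SNP is defined by the shape of a formula, and APX by the existence of a constant-ratio approximation algorithm. We show that the two classes agree problem by problem. For every maximization or minimization problem in APX there is a problem in syntactic MAX SNP such that each reduces to the other, with an arbitrarily small loss in the approximation ratio. Assuming P ≠ NP, we deduce that the approximation thresholds of MAX SNP problems are exactly the numbers in (0, 1] that are lower limits of computable sequences of rationals. Under the same assumption, some MAX SNP problem is not complete and yet has no polynomial-time approximation scheme, and the existence of such a scheme cannot be decided from the formula. The main tool is a sum-product argument that lets a quantifier-free formula force its input to describe an entire computation.

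## 1. Introduction and Definitions

Papadimitriou and Yannakakis [PY] proposed to explain the approximability of an optimization problem by its syntax. A problem in their class MAX SNP asks for a relation that makes a fixed quantifier-free formula true of as many tuples as possible. They avoided a definition by machines because computations do not withstand small changes. They proved that every problem in the class can be approximated within a constant ratio, and asked how many other problems the class can account for.

Two kinds of answer are known. Read literally, the class is small: it omits even some problems solvable in polynomial time [PR]. Its hardest members, however, are as hard as anything in APX, the class of all constant-ratio approximable problems. Using the PCP theorem [AS, ALMSS], Khanna, Motwani, Sudan, and Vazirani [KMSV] reduced every polynomially bounded problem in APX to MAX 3SAT, and Crescenzi and Trevisan [CT] removed the bound. These reductions go in one direction and do not keep the ratio. They send bin packing, node cover, and the metric traveling salesman problem (TSP) to the same target, and do not tell us which kinds of approximability occur *inside* MAX SNP.

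The best understood part of the class is very orderly. Each Boolean maximum constraint satisfaction problem (Max CSP) is either solvable in polynomial time or complete [Cr, KSTW]. If the Unique Games Conjecture holds and P ≠ NP, the best ratio for every Max CSP is the integrality gap of a semidefinite program, and can be computed to any precision [R, RS]. (A proof of the conjecture was recently announced [O]; we do not use it.) Such theorems have been viewed as steps toward determining the approximability of every problem in MAX SNP; see, for example, [BCFK].

We show that the whole class is as varied as it could be. *Every problem in APX is equivalent to a problem in MAX SNP, under reductions in both directions that keep the ratio up to an arbitrarily small loss* (Theorem 2). There is, for instance, one quantifier-free formula whose approximation threshold equals that of the metric TSP, whatever that number may be. Assuming P ≠ NP, we then determine exactly which numbers are thresholds of MAX SNP problems, and show that the class has neither a dichotomy nor a decidable criterion for approximation schemes (Theorem 3). Intermediate problems were previously known in APX [CP], and undecidability of approximability was known for unrestricted first-order formulas [KT], both assuming P ≠ NP.

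The closest precedent is the theorem of Feder and Vardi [FV] that every NP language is polynomially equivalent to a decision problem in SNP. We borrow their idea of making the input carry the framework of a computation. For approximation, this idea meets the instability noted in [PY]. Deleting a random half of the elements destroys a tableau, yet changes the expected number of tuples of each kind by only a constant factor. A quantifier-free formula can notice an element that is wrong, but not one that is missing. It is easy to obtain unusual behavior by *restricting* MAX 3SAT to the outputs of a reduction (see, e.g., [Sz]). A problem in MAX SNP, however, has every structure as an instance, and the damaged instances must be no harder than the intended ones.

Our solution is to index the computation by a prime field and to refer to each field element indirectly, as a quotient $(a-b)/(c-d)$ of input elements. We prove that a structure which looks locally like an ordered prime field, and has many solutions of $ab-c=d$, is a large subset of an actual prime field. Every field element is then such a quotient, so no part of the computation is missing. On all other large inputs, our formula makes every solution nearly optimal.

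We turn to the definitions. In an *NP optimization problem*, instances and solutions are recognizable in polynomial time, every instance has a solution, solutions have polynomial length, and their values are nonnegative integers computable in polynomial time. The *quality* of a solution of value $v$ is $v/OPT$ for maximization and $OPT/v$ for minimization, with $0/0=1$. The *threshold* $\theta(\Pi)$ is the supremum of the $r$ for which some polynomial-time algorithm always achieves quality at least $r$. APX consists of the problems with $\theta(\Pi)>0$. A *polynomial-time approximation scheme* (PTAS) achieves quality $1-\varepsilon$ in polynomial time for each fixed $\varepsilon>0$.

Let $\phi(\bar x,G,S)$ be a quantifier-free formula, with equality, over a finite relational vocabulary. The instances of MAX $\phi$ are *all* finite structures $G$ of the input vocabulary, and the problem is to find $S$ attaining

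$$\max_S |\{\bar x:\phi(\bar x,G,S)\}|.$$

MAX SNP is the class of these problems. We never close it under reductions.

We write $\Pi\le\Pi'$ if there are algorithms $f,g$ such that, for each instance $I$ of $\Pi$ and each rational $\varepsilon>0$:

(a) $f$ produces an instance $I'$ of $\Pi'$;

(b) $g$ turns any solution of $I'$ of quality $r$ into a solution of $I$ of quality at least $r-\varepsilon$.

Both algorithms must run in time bounded by a fixed polynomial in the input length times a function of $\varepsilon$. If $I$ can be solved directly with quality $1-\varepsilon$, the choice of $I'$ is immaterial. Two problems are *ratio-equivalent* if each reduces to the other. The following is immediate.

**PROPOSITION 1.** *Ratio-equivalent problems have the same threshold. If one has a PTAS, so does the other, and the same is true relative to any oracle.*

## 2. Forcing a Computation

### Locally Arithmetic Structures

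We identify the prime field $\mathbb F_p$ with $\{0,\dots,p-1\}$, ordered as integers. A *term* is built from variables, $0$, and $1$ by the operations $+,-,\times,/$, where $x/0=0$. Its *size* is its number of symbols.

Let $D$ be a large constant. For each pair $s,t$ of terms of size at most $D$ in the variables $x_1,\dots,x_{2D}$, the vocabulary $\sigma_D$ has two $2D$-ary relation symbols, $[s=t]$ and $[s<t]$. Every $\mathbb F_p$ is a $\sigma_D$-structure in the natural way.

A finite $\sigma_D$-structure $G$, with universe $A$, is *locally arithmetic* if each induced substructure with at most $10D$ elements is isomorphic to an induced substructure of some $\mathbb F_p$. The prime may depend on the substructure. There are finitely many structures of this size, so the property is expressed by one universal sentence.

Let $G$ be locally arithmetic. An *expression* is a term of size at most $D$ with elements of $A$ substituted for its variables. The relations of $G$ compare any two expressions, and the definition gives the following principle.

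> (∗) Any ten expressions can be evaluated in a single prime field so that all comparisons among them and their subexpressions agree with $G$.

In particular, equality of expressions is an equivalence relation. Its classes form a finite linearly ordered set $V$, and distinct elements of $A$ give distinct classes. We regard $A$ as a subset of $V$. The four operations are partially defined on $V$, namely whenever some representatives combine to an expression of size at most $D$. By (∗), the result does not depend on the representatives.

Call an element of $V$ *short* if it has an expression of size at most $D/20$. The elements on which we operate below are given by expressions of finitely many shapes, independent of $D$ and $G$. We fix $D$ so that all of them are short. Each algebraic step is then an instance of (∗).

We need the Ruzsa triangle inequality and the Balog–Szemerédi–Gowers theorem. Since $V$ is not yet known to be a group, we check that their usual proofs [TV] apply.

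**LEMMA 1.** *Let $X,Y,Z$ be sets of short elements.*

(a) $|X-Z|\,|Y|\le |X-Y|\,|Y-Z|$.

(b) *Suppose that $L\ge2$, $|X|,|Y|\le n$, $|Z|\le Ln$, and $x-y\in Z$ for at least $n^2/L$ pairs $(x,y)\in X\times Y$. Then there are $X'\subseteq X$ and $Y'\subseteq Y$, each of size at least $n/L^{O(1)}$, with $|X'-Y'|\le L^{O(1)}n$.*

*Proof.* (a) Fix a representation $u=x_u-z_u$ of each $u\in X-Z$. The map $(u,y)\mapsto(x_u-y,\,y-z_u)$ is injective: the sum of the two coordinates gives $u$, and then the first gives $y$.

(b) We use the following fact about graphs [SSV; TV, Section 6.4]. If a bipartite graph has at most $n$ nodes on each side and at least $n^2/L$ edges, then its sides have subsets $X',Y'$, of size at least $n/L^{O(1)}$, such that every $x\in X'$ and $y\in Y'$ are joined by at least $n^2/L^{O(1)}$ walks of length three.

Apply this to the graph of pairs with $x-y\in Z$. Fix a representation $x-y$ of each element of $X'-Y'$. A walk $x,y',x',y$ gives

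$$x-y=(x-y')-(x'-y')+(x'-y).$$

The triple of elements of $Z$ on the right determines the difference, hence $x$ and $y$, and hence the walk. Therefore $|X'-Y'|\,n^2/L^{O(1)}\le|Z|^3$. ∎

Let $E(G)$ be the number of $(a,b,c,d)\in A^4$ for which $G$ asserts $ab-c=d$. (Unused arguments of a relation are filled by repeating the first.) If $G$ is locally arithmetic and has $n$ elements, then $E(G)\le n^3$. Equality holds for $\mathbb F_p$.

**LEMMA 2.** *There are integers $h\ge9$ and $n_0$ with the following property. If $G$ is locally arithmetic, has $n\ge n_0$ elements, and satisfies $E(G)\ge n^{3-2/h}$, then $G$ is isomorphic to an induced substructure of $\mathbb F_p$ for a prime $p\le n^{1.1}$. The prime and the embedding can be found in polynomial time.*

*Proof.* Steps (a)–(d) adapt arguments from sum-product theory [BKT, Bo, T], where an ambient field or ring is given in advance. Step (e) produces the field.

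Put $K=n^{2/h}$. We take $n_0$ large enough, given $h$, that $2\le K\le n/4$. Write $u\lesssim v$ for $u\le K^{O(1)}v$, where the exponent is independent of $h$, $D$, and $G$. For sets, write $X\sim Y$ if $|X|,|Y|\gtrsim n$ and $|X-Y|\lesssim n$.

This relation is symmetric, and it is transitive by Lemma 1(a). It is preserved by passing to subsets of size $\gtrsim n$, and by multiplying both sets by a nonzero element. We compose these rules only a bounded number of times, so all exponents stay bounded.

(a) *There are sets $B\subseteq A$ and $\Gamma\subseteq V$, both of size $\gtrsim n$, such that $B\sim B$ and $\gamma B\sim B$ for all $\gamma\in\Gamma$.*

Each $a$ contributes at most $n^2$ to $E(G)\ge n^3/K$. So there is a set $A_1$ of at least $n/(4K)$ nonzero elements, each contributing at least $n^2/(2K)$. For $a\in A_1$, apply Lemma 1(b) to $aA,A,A$. This gives $B_a,C_a\subseteq A$ with $aB_a\sim C_a$.

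The rectangles $B_a\times C_a\subseteq A^2$ have size $\gtrsim n^2$. By Cauchy–Schwarz,

$$\sum_{a,a'\in A_1}|B_a\cap B_{a'}|\,|C_a\cap C_{a'}|\ \ge\ \frac1{n^2}\Big(\sum_{a\in A_1}|B_a||C_a|\Big)^2\gtrsim n^4 .$$

Hence there is an $a_0\in A_1$ such that, for $\gtrsim n$ elements $a\in A_1$, both $B'=B_a\cap B_{a_0}$ and $C'=C_a\cap C_{a_0}$ have size $\gtrsim n$. Let $B=B_{a_0}$. From $a_0B\sim C_{a_0}\sim a_0B$ we get $B\sim B$. For each such $a$,

$$aB\sim aB'\sim C'\sim a_0B.$$

Take $\Gamma$ to be the set of the corresponding quotients $a/a_0$.

(b) Call $\xi$ *good* if $|\xi B-B|\lesssim n$. *If $\xi$ and $\eta$ are good, then so are $\xi\pm\eta$, $\xi\eta$, and $\xi/\eta$, with exponents depending only on those of $\xi$ and $\eta$.*

Zero is good, and a nonzero $\xi$ is good exactly when $\xi B\sim B$. For nonzero good $\xi,\eta$ we have $\xi\eta B\sim\xi B\sim B$ and $B\sim\eta^{-1}B$. This handles products and quotients. Since $\xi\pm\eta=\eta(\xi/\eta\pm1)$ for $\eta\ne0$, it remains to show that $\zeta=\xi+e$ is good when $\xi$ is good and $e=\pm1$. We may assume $\zeta\ne0$.

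As $B\sim B$, Cauchy–Schwarz gives $\gtrsim n^3$ solutions of $b_1-b_2=b_3-b_4$ in $B$. Fixing the most frequent $b_4$, we get $\gtrsim n^2$ pairs whose difference lies in one translate of $B$. Rewriting the equation as $b_1+b_4=b_3+b_2$ and fixing the most frequent $b_2$, we get the same for sums. So for either sign $e$ there is a $t$ such that $b'-eb\in B+t$ for $\gtrsim n^2$ pairs $(b,b')\in B^2$. For these pairs,

$$\zeta b-b'=\xi b-(b'-eb)\in \xi B-B-t,$$

and the last set has size $\lesssim n$. Lemma 1(b) gives $B_1,B_2\subseteq B$ with $\zeta B_1\sim B_2$. Thus $\zeta B\sim\zeta B_1\sim B_2\sim B$.

(c) *If $|B|^2\ge2Ln$, then at most $2Ln$ short elements $\xi$ satisfy $|\xi B-B|\le Ln$.*

For such a $\xi$, Cauchy–Schwarz gives at least $|B|^4/(Ln)$ solutions of $\xi b_1-b_2=\xi b_3-b_4$ in $B$. Only $|B|^2$ of them have $b_1=b_3$, so at least $|B|^4/(2Ln)$ have $b_1\ne b_3$. Each of the latter determines $\xi$, and there are $|B|^4$ quadruples in all.

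(d) Let

$$Q=\Big\{\frac{\gamma_1-\gamma_2}{\gamma_3-\gamma_4}:\ \gamma_i\in\Gamma,\ \gamma_3\ne\gamma_4\Big\}.$$

*If $h$ is a large enough constant, then $0\in Q$, $Q+1\subseteq Q$, and $|Q|\le n^{1.1}$.*

Every element of $Q$ is obtained from $\Gamma$ by three operations. For $\xi\in Q$ and $\zeta=\xi+1$, every element of $\Gamma+\zeta\Gamma$ needs three more. By (b), all these elements are good with one absolute exponent. For large $h$, step (c) applies and gives $|Q|\lesssim n$ and $|\Gamma+\zeta\Gamma|\lesssim n$. Since $|\Gamma|\gtrsim n$ and $K=n^{2/h}$, we can fix $h$ so that

$$|Q|\le n^{1.1},\qquad |\Gamma|\ge 2,\qquad |\Gamma+\zeta\Gamma|<|\Gamma|^2 .$$

In particular $0\in Q$. The last inequality gives distinct pairs with $\gamma_1+\zeta\gamma_2=\gamma_3+\zeta\gamma_4$. Then $\gamma_2\ne\gamma_4$, and $\zeta=(\gamma_1-\gamma_3)/(\gamma_4-\gamma_2)\in Q$.

(e) *$V$ is a prime field.*

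Let $z_0=0$ and $z_{i+1}=z_i+1$. By (d), every $z_i$ lies in $Q$. It is therefore short, however large $i$ is.

In an ordered prime field, $0$ is the least element; if $z+1\ne0$, then $z+1$ is the immediate successor of $z$; and if $z+1=0$, then $z$ is the greatest element. By (∗), these statements hold in the order $V$ for every short $z$. Since $V$ is finite, the sequence returns to $0$, for the first time at some index $p$, and $z_0,\dots,z_{p-1}$ are *all* the elements of $V$.

Thus $V=Q$, and the operations are total. By (∗) they satisfy the field axioms. As $1$ generates the additive group, $V$ is $\mathbb F_p$ with its usual order. By induction on size, the class of every expression is its value in this field. So the relations of $G$ are those induced on $A\subseteq\mathbb F_p$. To find the embedding, sort the polynomially many expressions. ∎

From now on $D$, $h$, and $n_0$ are fixed. A structure with $n$ elements is *rich* if $n\ge n_0$ and $E(G)\ge n^{3-2/h}$.

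### From Fields to Formulas

**THEOREM 1.** *Let $\tau$ be a finite relational vocabulary. Let $\mathcal K$ be a polynomial-time decidable set of $\tau$-structures, each with universe $\{0,\dots,p-1\}$ for some prime $p$. There is a universal sentence $\Theta$, over a finite relational vocabulary containing $\tau\cup\sigma_D$, with the following properties.*

(a) *Every $H\in\mathcal K$, equipped with the arithmetic of $\mathbb F_p$, can be expanded in polynomial time to a model of $\Theta$.*

(b) *From a rich model $G$ of $\Theta$ with $n$ elements, one can compute in polynomial time an $H\in\mathcal K$ with $p\le n^{1.1}$ elements, and an identification of $G$ with an induced substructure of $H$ with respect to $\tau\cup\sigma_D$.*

*The sentence can be computed from a clocked machine for $\mathcal K$.*

*Proof.* Suppose first that the successor relation and tests for the first and last element are available. The tableau construction for Fagin's theorem [F], in the form given in [G], then yields a universal sentence $\Psi$ with auxiliary relations $\tau'$, such that $H\in\mathcal K$ if and only if $H$ has an expansion satisfying $\Psi$. The auxiliary relations record the run of the machine on $H$, and are computable in polynomial time.

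Call a quadruple $(a,b,c,d)$ with $c\ne d$ a *name* of $(a-b)/(c-d)$. For each $k$-ary symbol $R$ of $\tau\cup\tau'$, introduce a $4k$-ary symbol $R^*$. Let $\Theta$ be the conjunction of four conditions.

1. The structure is locally arithmetic.
2. The truth of $R^*$ on a tuple of names is unchanged when they are replaced by names with equal values.
3. $\Psi$ holds when its variables range over names, each $R$ is replaced by $R^*$, and equality, successor, first, and last are expressed by the relations of $\sigma_D$.
4. For $R\in\tau$, if $w_i$ is a name of the element $a_i$ for each $i$, then $R(a_1,\dots,a_k)\leftrightarrow R^*(w_1,\dots,w_k)$.

All four are universal. The first is one fixed sentence, and the others are computable from $\Psi$. Part (a) is clear.

For (b), Lemma 2 identifies the universe with a set $A\subseteq\mathbb F_p$, where $|A|^2>p$. For every $\xi\in\mathbb F_p$, the map $(a,c)\mapsto a-\xi c$ has a collision on $A^2$, and the collision gives a name of $\xi$ in $A$. By condition 2, the starred relations therefore define relations on all of $\mathbb F_p$. By condition 3 these satisfy $\Psi$, so their $\tau$-part is some $H\in\mathcal K$. By condition 4, $G$ agrees with $H$ on $A$. ∎

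The next lemma shows that the objective function itself can dispose of the inputs that are not rich models.

**LEMMA 3.** *Let $\Theta$ be as in Theorem 1, and let $\psi(\bar x,G,S)$ be a quantifier-free formula with $k\ge1$ variables. Write $\mathrm{val}(S)$ for the number of tuples satisfying $\psi$. One can construct a quantifier-free $\phi$, with the same unknown $S$, such that on each input $G$ with $n\ge n_0$ elements:*

(a) *if $G$ is not a rich model of $\Theta$, then every $S$ has quality at least $1-1/n$ for* MAX $\phi$;

(b) *if $G$ is a rich model of $\Theta$, then the objective of* MAX $\phi$ *is*

$$n(n-1)E(G)^h\,\big(\mathrm{val}(S)+\Delta(G)\big),\qquad\text{where }\ \Delta(G)=n^{k-1}\big(n^3/E(G)\big)^h .$$

*Proof.* Write $\Theta=\forall\bar y\,\chi(\bar y)$, and let $U(G)$ be the number of tuples that violate $\chi$. Conjunction on disjoint variables multiplies counts, and an unconstrained variable multiplies a count by $n$. Hence there are quantifier-free formulas $\phi_1,\phi_2,\phi_3$ whose counts are

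$$E(G)^h\,\mathrm{val}(S),\qquad n^{3h+k-1},\qquad n^{4h+k+1}U(G).$$

Give them the same list of variables, requiring each added variable to equal the first. With three more variables, let

$$\phi=(u=v\ne w\wedge\phi_1)\vee(u=w\ne v\wedge\phi_2)\vee(v=w\ne u\wedge\phi_3).$$

Its count is $n(n-1)$ times the sum of the three counts. This proves (b).

Only the first count depends on $S$. It is always at most $n^{4h+k}$, so if $U(G)\ge1$ it is at most $1/n$ times the third. If $E(G)<n^{3-2/h}$, it is at most $n^{3h+k-2}$, which is $1/n$ times the second. This proves (a). ∎

## 3. Equivalent Problems

We first represent the solutions of an APX problem by assignments to a system of constraints. We use the PCP theorem [AS, ALMSS] in its standard witness-preserving form (for the witness maps, see also [BG, Sz]).

> There are a constant $\kappa>0$ and three polynomial-time algorithms. The first maps a Boolean circuit to a 3CNF formula. The second maps any input accepted by the circuit to a satisfying assignment of the formula. The third maps any assignment satisfying more than a $1-\kappa$ fraction of the clauses to an input accepted by the circuit.

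Fix $\Pi\in\mathrm{APX}$ and a polynomial-time algorithm for it of quality at least $\rho=1/m$, where $m\ge2$ is an integer. Let $y_0$ be its output on an instance $I$. If $y_0$ has value zero, it is optimal, and we call $I$ *trivial*. Otherwise define

$$\nu(y)=\rho\,\frac{\text{quality of }y}{\text{quality of }y_0}.$$

The unknown optimum cancels, so $\nu$ is computable in polynomial time. Its maximum $\nu^*$ lies in $[\rho,1]$, and the quality of $y$ is $\nu(y)/\nu^*$. This holds for both maximization and minimization.

A *$q$-system of size $N$* has $N$ Boolean variables and a list of $N$ constraints, both numbered from $0$ to $N-1$. A constraint specifies $q$ distinct variables and a set of accepted strings in $\{0,1\}^q$. The *value* of an assignment is the fraction of constraints it satisfies.

The use of one PCP for each level of the objective comes from [KMSV]. We add a switch that makes the contribution of an unattainable level exactly $\rho$.

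**LEMMA 4.** *There is a constant $q$, depending on $\Pi$, such that the following can be done in time polynomial in $|I|$ and $T$. Given a nontrivial $I$ and an integer $T\ge2$, construct a $q$-system $C(I,T)$ of size at least $T$, and*

(a) *turn any solution $y$ into an assignment of value at least $\nu(y)-1/T$;*

(b) *turn any assignment of value $v$ into a solution $y$ with $\nu(y)\ge v$.*

*Proof.* Put $\alpha_t=\rho+(1-\rho)t/T$. For $t=1,\dots,T$, apply the PCP theorem to a circuit accepting the solutions with $\nu(y)\ge\alpha_t$. This gives formulas $F_t$, which we place on disjoint variables. We equalize their numbers of clauses by repeating each formula as many whole times as fit within the largest number, and filling up with tautologies. This at worst halves $\kappa$. Choose $\ell$ with $(1-\kappa/2)^\ell\le\rho$.

Introduce a switch variable $s_t$ for each $t$. *Test $t$* picks $\ell$ clauses of $F_t$ and a number $i\in\{1,\dots,m\}$, uniformly and independently. If $s_t=1$, it accepts when all the chosen clauses are satisfied. If $s_t=0$, it accepts when $i=1$.

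List one constraint for each $t$ and each outcome of these choices. Use dummy variables to give each constraint exactly $q=3\ell+1$ distinct variables. Then repeat the list $q$ times and add unused variables until variables and constraints are equal in number. The value of an assignment is the average acceptance probability of the $T$ tests.

For (a), let $u$ be the number of $t\ge1$ with $\alpha_t\le\nu(y)$. For $t\le u$, set $s_t=1$ and use $y$ to satisfy $F_t$. For $t>u$, set $s_t=0$. The value is $(u+(T-u)\rho)/T=\alpha_u\ge\nu(y)-1/T$.

For (b), let $u$ be the last test that accepts with probability greater than $\rho$, or $0$ if there is none. Then $v\le\alpha_u$. If $u=0$, return $y_0$. Otherwise $s_u=1$, and more than a $1-\kappa/2$ fraction of the clauses of $F_u$ are satisfied. So we can extract a solution with $\nu(y)\ge\alpha_u$. ∎

Theorem 1 guarantees only a large subset of the field. We therefore need to represent variables and constraints so that every such subset keeps them in nearly equal proportions. Give a pair $(a,b)\in\mathbb F_p^2$ the *label*

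$$\lambda(a,b)=(ab\bmod p)\bmod N.$$

The following standard estimate says that $\lambda$ is a two-source extractor (cf. [CG]).

**LEMMA 5.** *Let $A\subseteq\mathbb F_p$ have size $n\ge p^{0.9}$, and let $N\le p^{0.1}$. For each label $j$, the set $P_j$ of pairs in $A^2$ with label $j$ has size $(1\pm O(p^{-1/4}))\,n^2/N$.*

*Proof.* Let $\omega=e^{2\pi i/p}$. For $t\ne0$, Cauchy–Schwarz and Parseval's identity give

$$\Big|\sum_{a,b\in A}\omega^{tab}\Big|\le\sqrt n\,\Big(\sum_{a\in\mathbb F_p}\Big|\sum_{b\in A}\omega^{tab}\Big|^2\Big)^{1/2}=n\sqrt p.\tag{1}$$

The set $J$ of integers in $[0,p)$ congruent to $j$ modulo $N$ is an arithmetic progression of length $p/N\pm1$. By summing geometric series, the Fourier coefficients $p^{-1}\sum_{z\in J}\omega^{-tz}$ have absolute values totaling $O(\log p)$. Fourier inversion and (1) give

$$|P_j|=n^2|J|/p+O(n\sqrt p\log p).$$

The relative error is $O(N/p+N\sqrt p\,\log p/n)=O(p^{-1/4})$. ∎

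**THEOREM 2.** *Every problem $\Pi$ in* APX *is ratio-equivalent to a problem* MAX $\phi$ *in* MAX SNP *whose unknown $S$ is one binary relation. The formula can be computed from clocked machines specifying $\Pi$, a clocked approximation algorithm for $\Pi$, and a positive rational lower bound on its quality.*

*Proof.* *The formula.* Take a nontrivial instance $I$ and an integer $T\ge\max(|I|,2)$. Let $N$ be the size of $C(I,T)$, and let $p$ be the least prime with $p\ge N^{10q}$. Then $T\le p\le T^{O(1)}$.

We define a structure $H(I,T)$ on $\{0,\dots,p-1\}$. Three unary relations record the bits of $I$, its length, and $T$. For each $u\in\{0,1\}^q$ there is a relation $R_u$ of arity $k=2q+2$. It holds of $(a_0,b_0,\dots,a_q,b_q)$ when constraint number $\lambda(a_0,b_0)$ accepts $u$ and has the variables $\lambda(a_1,b_1),\dots,\lambda(a_q,b_q)$, in this order.

The set $\mathcal K$ of these structures is decidable in polynomial time: read $I$ and $T$, rebuild the structure, and compare. Let $\Theta$ be given by Theorem 1, and put

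$$\psi=\bigvee_{u\in\{0,1\}^q}\Big(R_u(a_0,b_0,\dots,a_q,b_q)\wedge\bigwedge_{i:u_i=1}S(a_i,b_i)\wedge\bigwedge_{i:u_i=0}\neg S(a_i,b_i)\Big).$$

Let $\phi$ be given by Lemma 3. Every step of this construction is effective.

*The objective on a rich model.* Let $G$ be a rich model of $\Theta$. By Theorem 1, it is induced by a set $A$ of $n\ge p^{0.9}$ elements of some $H(I,T)$.

For $S\subseteq A^2$, put $\pi_i=|S\cap P_i|/|P_i|$. Consider the random assignment that sets each variable $i$ to $1$ with probability $\pi_i$, independently. Let $v(\pi)$ be its expected value. If constraint $j$ has the distinct variables $i_1,\dots,i_q$, it contributes exactly

$$|P_j|\,|P_{i_1}|\cdots|P_{i_q}|\cdot\Pr[\text{constraint } j\text{ is satisfied}]$$

to $\mathrm{val}(S)$. Put $M=n^k/N^q$. Summing over $j$ and using Lemma 5, we obtain

$$\mathrm{val}(S)/M=v(\pi)\pm O(p^{-1/4}).$$

The method of conditional expectations finds an assignment of value at least $v(\pi)$. Conversely, any assignment is realized as $\pi$ by taking $S$ to be a union of sets $P_i$. Lemma 4 now gives polynomial-time translations in both directions:

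$$y\mapsto S\quad\text{with}\quad \mathrm{val}(S)/M\ge\nu(y)-\eta,\tag{2}$$

$$S\mapsto y\quad\text{with}\quad \nu(y)\ge \mathrm{val}(S)/M-\eta.\tag{3}$$

Here $\eta=1/T+O(p^{-1/4})$. In particular, $\max_S\mathrm{val}(S)/M$ is within $\eta$ of $\nu^*$. By Lemma 3(b), the objective of MAX $\phi$ is proportional to $\mathrm{val}(S)/M+\beta$, where $\beta=\Delta(G)/M\ge0$.

*Reducing $\Pi$ to* MAX $\phi$. Trivial instances are solved directly. Otherwise let $T$ be the larger of $|I|$ and a sufficiently large constant depending on $\varepsilon$. Expand $H(I,T)$ to a model $G$ of $\Theta$. Here $n=p$ and $E(G)=p^3$, so $G$ is rich and $\beta=N^q/p\le p^{-0.9}$. If $S$ has quality $r$, then (3) gives a solution $y$ with

$$\nu(y)+\eta+\beta\ \ge\ r(\nu^*-\eta+\beta)\ \ge\ r\nu^*-\eta.$$

The quality of $y$ is at least $r-(2\eta+\beta)/\rho$, which is at least $r-\varepsilon$ by the choice of $T$.

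*Reducing* MAX $\phi$ *to $\Pi$.* Let $G$ have $n$ elements. If $n$ is below a suitable constant depending on $\varepsilon$, use exhaustive search. Otherwise check, in polynomial time, whether $G$ is a rich model of $\Theta$. If it is not, any $S$ will do, by Lemma 3(a).

If it is, recover $H(I,T)$ by Theorem 1(b) and output $I$. Since $n\le p\le T^{O(1)}$, the error $\eta$ tends to zero as $n$ grows, uniformly over all such $G$. Given a solution of $I$ of quality $r$, translation (2) gives an $S$ of quality at least

$$\frac{r\nu^*-\eta+\beta}{\nu^*+\eta+\beta}\ \ge\ r-\frac{2\eta}{\rho}\ \ge\ r-\varepsilon.\qquad∎$$

Theorem 2 makes diagonalization available inside a class that was defined without machines.

**THEOREM 3.** *Assume* P ≠ NP.

(a) *A real number is the threshold of a* MAX SNP *problem if and only if it lies in $(0,1]$ and equals $\liminf x_i$ for a computable sequence of rationals $x_i$.*

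(b) *Some* MAX SNP *problem has no PTAS and is not* MAX SNP*-complete under the L-reductions of* [PY].

(c) *For each rational $0<\rho<1$, no algorithm distinguishes the formulas $\phi$ for which* MAX $\phi$ *has a PTAS from those for which its threshold is $\rho$.*

*Proof.* Let $w(n)$ be a rational-valued function, computable in time polynomial in $n$, with values between a positive constant and $1$. In the problem $\mathrm{SAT}_w$, an instance is a Boolean formula $F$ and a solution is any assignment. Its value is $1$ if it satisfies $F$, and $w(|F|)$ otherwise. After clearing denominators, this is a problem in APX. We also fix an enumeration $M_1,M_2,\dots$ of the clocked polynomial-time machines.

(a) Let $\Pi$ be in MAX SNP. Its threshold is positive [PY, Theorem 1]. Let $a_j$ be the best worst-case quality among $M_1,\dots,M_j$, counting an invalid output as quality $0$. The $a_j$ are nondecreasing and tend to $\theta(\Pi)$.

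For rational $x$, the inequality $a_j<x$ is witnessed by finitely many instances, which can be checked by exhaustive search. So we can enumerate without repetition all pairs $(j,x)$ such that $x$ is a multiple of $2^{-j}$ and $a_j<x\le2$. Each $j$ contributes finitely many values $x$. All exceed $a_j$, and one is at most $a_j+2^{-j}$. Hence the enumerated values have lower limit $\theta(\Pi)$.

Conversely, let $\theta=\liminf x_i\in(0,1]$. After truncation, we may assume that all $x_i$ lie between a positive rational and $1$. We use delayed diagonalization, as in [L]. Run one computation in stages, and let $t_i$ be the total number of steps at the end of stage $i$, with $t_0=0$. For each $j\le i$, stage $i$ searches exhaustively for a satisfiable formula of length at least $t_{i-1}$ on which $M_j$ fails to output a satisfying assignment. It then computes $x_{i+1}$. Every stage ends, because P ≠ NP, and the formulas it finds have length less than $t_i$.

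Set $w(n)=x_i$ for $t_{i-1}\le n<t_i$. This can be computed by simulating $n$ steps. If $r<\theta$, every assignment has quality at least $r$ on all sufficiently long formulas, and the others can be solved exhaustively. If $r>\theta$, then for each $j$ there is a stage $i\ge j$ with $x_i<r$. That stage supplies an instance on which $M_j$ has quality below $r$. So $\theta(\mathrm{SAT}_w)=\theta$, and Theorem 2 and Proposition 1 apply.

(b) Encode formulas so that substituting a constant for a variable preserves length. Ladner's construction [L] gives a set $Z$ of lengths, decidable in polynomial time in unary, such that

$$\Lambda=\{F\in\mathrm{SAT}:|F|\in Z\}$$

is neither in P nor NP-hard under polynomial-time Turing reductions. Let $w$ be $1/2$ on $Z$ and $1$ elsewhere. Then $\mathrm{SAT}_w$ has no PTAS, but self-reduction solves it exactly with an oracle for $\Lambda$.

The equivalent problem MAX $\phi$ thus has no PTAS, but has one relative to $\Lambda$. If MAX 3SAT L-reduced to it, then MAX 3SAT would have a PTAS relative to $\Lambda$. By the PCP theorem, $\Lambda$ would be NP-hard.

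(c) Given a Turing machine, let $w(n)=\rho$ if it halts on the empty input within $n$ steps, and $w(n)=1$ otherwise. If the machine never halts, every solution of $\mathrm{SAT}_w$ is optimal. If it halts, the threshold is $\rho$, since an algorithm of greater quality would satisfy all sufficiently long satisfiable formulas. Theorem 2 computes an equivalent formula from the machine, so a distinguishing algorithm would solve the halting problem. ∎

The numbers in (a) include every computable real in $(0,1]$. They also include noncomputable ones, such as the sum of $2^{-i}$ over the indices $i\ge1$ of halting machines.

## 4. Extensions

### Larger Syntactic Classes

Three enlargements of MAX SNP are considered in [PY]. MAX NP allows an existential quantifier, the weighted class puts weights on tuples, and MAX SNP[$\pi$] optimizes over permutations. All three are shown there to lie in APX. By Theorem 2, each of their problems is ratio-equivalent to an unweighted MAX SNP problem. None of these devices produces a new kind of constant-ratio approximability.

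### Choosing a Set

In familiar problems such as MAX CUT and MAX 3SAT, the unknown $S$ is a set of elements. The proof of Theorem 2 does not cover this case, since a large subset of the field can omit every element representing a given variable. Parity constraints tolerate such omissions, and give the following result about estimating the optimum value.

**THEOREM 4.** *For every language $\Lambda\in\mathrm{NP}$ there is a* MAX SNP *problem, whose unknown $S$ is one unary relation, such that:*

(a) *for each fixed $\varepsilon>0$, its optimum can be estimated within a factor $1\pm\varepsilon$ in polynomial time with one query to $\Lambda$;*

(b) *$\Lambda$ can be decided in polynomial time from one estimate of the optimum within a factor $1\pm1/10$.*

*Proof.* Moshkovitz and Raz [MR], strengthening Håstad [H], give a polynomial-time map from strings $x$ to systems of parity equations in three distinct variables each, with the following property. If $x\in\Lambda$, a $1-\eta$ fraction of the equations can be satisfied. Otherwise at most a $1/2+\eta$ fraction can. Here $\eta\to0$ as $|x|\to\infty$.

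By repetition and padding, assume there are $N\ge\max(|x|,2)$ equations and $N$ variables. Write equation $j$ as $z_{j_1}z_{j_2}z_{j_3}=c_j$, with values $\pm1$. If $x\notin\Lambda$, then

$$\Big|\frac1N\sum_j c_jz_{j_1}z_{j_2}z_{j_3}\Big|\le2\eta\qquad\text{for all }z\in[-1,1]^N.\tag{4}$$

At the vertices of the cube this follows from soundness, applied to $z$ and $-z$. It extends to the whole cube by multilinearity.

Let $p$ be the least prime with $p\ge N^{10}$, so that $p\le2N^{10}$. The structure $H(x)$ on $\{0,\dots,p-1\}$ records $x$ and has two 12-ary relations, $R_1$ and $R_{-1}$. For $j=\lambda(a,b)$, put $(a,b,u_1,\dots,u_{10})$ in $R_{c_j}$ if

$$(u_1,\dots,u_{10})\equiv(j_1,j_2,j_3,0,\dots,0)\pmod N.$$

The last seven coordinates serve only to adjust the scale. Let $s(u)$ be $-1$ for $u\in S$ and $1$ otherwise. Let $\psi$ say that the tuple lies in $R_c$ for $c=s(u_1)s(u_2)s(u_3)$. Apply Theorem 1 to the set of structures $H(x)$, and then Lemma 3 with $k=12$.

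Small inputs are solved exhaustively, and Lemma 3(a) handles inputs that are not rich models. So let $G$ be a rich model, induced in $H(x)$ by a set $A$ of size $n$. As $n$ grows, so does $|x|$. Put $d=\lceil p/N\rceil$ and $M=n^2d^{10}$, which is within a constant factor of $n^2p^9$. Let $W$ be the number of tuples of $G$ in $R_1\cup R_{-1}$.

By Lemma 5, each equation accounts for at most $(1+o(1))M/N$ of these tuples. Hence, if $x\in\Lambda$, then $\max_S\mathrm{val}(S)=W-o(M)$.

Suppose instead that $x\notin\Lambda$. Let $A_i$ consist of the elements of $A$ congruent to $i$ modulo $N$. Given $S$, put $z_i=d^{-1}\sum_{u\in A_i}s(u)\in[-1,1]$. Then

$$2\,\mathrm{val}(S)-W=|A_0|^7d^3\sum_j|P_j|\,c_jz_{j_1}z_{j_2}z_{j_3}.$$

By Lemma 5 and (4), the right side is $o(M)$ in absolute value, uniformly in $S$. So $\max_S\mathrm{val}(S)=W/2\pm o(M)$.

These errors are negligible compared with $\Delta(G)$. Indeed, Fourier inversion, (1), and Parseval's identity give

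$$E(G)\le n^4/p+n^2\sqrt p\le2n^4/p.$$

Since $E(G)\le n^3$ and $h\ge9$, we have $\Delta(G)\ge n^{11}(p/2n)^9=\Omega(M)$. Apart from the known factor $n(n-1)E(G)^h$, the optimum is therefore

$$(1\pm o(1))\,(W+\Delta(G))\quad\text{if }x\in\Lambda,\qquad (1\pm o(1))\,(W/2+\Delta(G))\quad\text{if }x\notin\Lambda.$$

We can compute $x$, $W$, and $\Delta(G)$ from $G$, which proves (a).

For (b), take $G$ to be the expansion of the whole of $H(x)$. Then $W=(1\pm o(1))M$ and $\Delta(G)=p^{11}\le M$. The two possible values differ by a factor of at least $4/3-o(1)$. This exceeds $1.1/0.9$ for all but finitely many $x$. ∎

If P ≠ NP, we may take for $\Lambda$ an intermediate language. Then, for every fixed $0<\varepsilon\le1/10$, estimating the optimum within $1\pm\varepsilon$ is neither in polynomial time nor NP-hard, even though the problem asks only for a set.

## 5. Discussion

The syntax of MAX SNP was introduced as a sufficient condition for approximability within a constant ratio. Theorem 2 shows that, up to ratio-equivalence, the condition is also necessary, and that it preserves the threshold of each individual problem. In this sense it does for APX what Fagin's theorem does for NP. It follows that, if P ≠ NP, the effective classifications known for constraint satisfaction cannot extend to the whole class.

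Our formulas are large and artificial, and they give no new bound for any particular natural problem. Their input relations have high arity. The proof uses this to make the input answer every comparison between two expressions, and we do not know whether Theorem 2 holds when the input is a graph. Nor do we know whether its full conclusion holds when $S$ is a set. Answers would help locate the point, between Max CSP and MAX SNP, at which a formula becomes able to force a computation.
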